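# Online Gradient Descent on Smooth Convex Losses in Square-Root Parallel Time, with an Application to True Online TD(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner computes each update from the weights left by the previous one, so $T$ updates appear to need $T$ sequential steps. We show that about $\sqrt T$ suffice. Take any sequence of $L$-smooth convex losses, fixed in advance, and step-sizes at most $1/L$. We give a randomized algorithm that recovers *every iterate* of online gradient descent to relative accuracy $\varepsilon$, using $\tilde O(T)$ gradient evaluations in $\tilde O(\sqrt T)$ parallel rounds. The hidden factors are polylogarithmic in $T$ and $1/\varepsilon$. No strong convexity or statistical assumption is needed. For every constant step-size below $2/L$, we determine the number of rounds required in the gradient-query model, up to logarithmic factors. For linear predictors, the work is nearly linear in the number of non-zero features. The forward view of true online TD(λ) carries the result over to bootstrapping. For a fixed discount $\gamma<1$, features of norm at most one and $\alpha\le\frac12\sqrt{(1-\gamma)(1-\gamma\lambda)}$, its value estimates and final weights on any recorded stream can be approximated in nearly linear work and $\tilde O(\sqrt T)$ depth. All costs are expectations and assume exact real arithmetic.

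## 1. Why Parallel Online Learning Matters

Temporal-difference (TD) methods can update their weights online or off-line. Off-line updating freezes the weights over a batch of experience, so all corrections can be computed at once. Online updating lets each correction influence the next, which often gives better estimates. For a long time only off-line TD(λ) had an exact interpretation. Van Seijen and Sutton (2014) supplied one for the online case, together with an algorithm, true online TD(λ), that realizes it at the same order of cost.

Off-line updating still has one large advantage: it is parallel. An online pass over a recorded stream is a chain of $T$ dependent steps. The usual remedy is to use mini-batches, which freezes the weights again and changes what is learned. Matrix methods can preserve the online result for linear learners, but they multiply the work by a polynomial factor. We know of no earlier method that reproduces a constant-step-size online pass on arbitrary data with nearly linear work and depth $T^{1-c}$ for some $c>0$, even for least squares.

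This paper gives such a method. It rests on two features of the online forward view of van Seijen and Sutton. That view treats learning as a series of complete passes over the past, each a revision of the one before. It also shows that true online TD(λ) is exactly gradient descent toward suitable targets. We construct a different series of passes, in which each pass responds to its own weights at only about $\sqrt T$ randomly chosen steps. About $\sqrt T$ such passes recover the whole online trajectory. They can run as a pipeline, so the two square roots add instead of multiplying.

Our main result (Theorem 1) covers online gradient descent on any fixed sequence of smooth convex losses, with step-sizes bounded away from the stability limit. Theorem 2 gives a matching lower bound on rounds of gradient queries. Theorem 3 lowers the depth to $\tilde O(T^{0.28})$ for least squares with $d$ dense features and step-sizes at most $1/\|\phi_t\|^2$, at work $\tilde O(Td)$. Theorem 4 treats discounted true online TD(λ) under the step-size condition in the abstract.

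## 2. Problem Setting and Notation

This section defines the learners to be reproduced and the measures of cost, and reviews earlier work. All norms are Euclidean.

### 2.1. Online Gradient Descent

We are given $\theta_0\in\mathbb R^d$ and convex functions $f_0,\dots,f_{T-1}$ on $\mathbb R^d$. Step-sizes are absorbed into the losses, so the *online trajectory* is

$$\theta_{t+1}=\theta_t-\nabla f_t(\theta_t).\tag{1}$$

Each $f_t$ is $\ell_t$-smooth, meaning that $\nabla f_t$ is $\ell_t$-Lipschitz. The known bounds $\ell_t$ satisfy

$$0<\ell_t\le 2-\mu\quad\text{for some }\mu\in(0,1].\tag{2}$$

An $L$-smooth loss with step-size $\alpha$ has $\ell_t=\alpha L$, so $\alpha\le1/L$ allows $\mu=1$. We write

$$A=\sum_{t<T}\ell_t\le 2T,\qquad D=\max_{t\le T}\|\theta_t-\theta_0\|.$$

A *linear predictor* has $f_t(\theta)=\psi_t(\phi_t^\top\theta)$, where $\phi_t$ is a feature vector and $\psi_t'$ takes constant time to evaluate. Examples are the least-mean-squares (LMS) rule, Kaczmarz's method and online logistic regression. The general form (1) also includes convex projections and proximal steps, which are gradient steps on 1-smooth Moreau envelopes. It includes injected additive noise too, as a linear term in $f_t$.

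For a sequence of vectors $x=(x_t)$, define

$$(Px)_t=\sum_{s<t}x_s,\qquad g(x)_t=\nabla f_t(x_t).$$

Scalar sequences multiply vector sequences pointwise, and $\theta_0$ also denotes the constant sequence. Then (1) reads $\theta=\theta_0-Pg(\theta)$.

We use one standard inequality (Nesterov, 2004, Theorem 2.1.5). If $f$ is convex and $\ell$-smooth, then for all $x,y$,

$$\nabla f(x)^\top(x-y)\ \ge\ f(x)-f(y)+\frac{\|\nabla f(x)-\nabla f(y)\|^2}{2\ell}.\tag{3}$$

### 2.2. Parallel Cost

A *query* $(t,x)$ returns $f_t(x)$ and $\nabla f_t(x)$. A *round* is a batch of queries chosen using only the answers from earlier rounds.

*Work* is the total number of operations, and *depth* is the length of the longest chain of dependent operations. We assume shared memory and exact real arithmetic. Prefix sums and first-order scalar linear recurrences take linear work and logarithmic depth (Blelloch, 1990). For linear predictors, $\mathrm{nnz}$ denotes $T+d$ plus the number of non-zero feature entries. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters and in $1/\varepsilon$.

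### 2.3. True Online TD(λ)

Consider a recorded stream of features $\phi_0,\dots,\phi_T$, rewards $R_t$ and discounts $\gamma_t\in[0,\gamma]$. Setting $\gamma_t=0$ starts a new episode at time $t$. With $e_{-1}=0$ and $v_0=\theta_0^\top\phi_0$, true online TD(λ) computes

$$\begin{aligned}
v_{t+1}&=\theta_t^\top\phi_{t+1},\qquad \delta_t=R_{t+1}+\gamma_{t+1}v_{t+1}-v_t,\\
e_t&=\gamma_t\lambda e_{t-1}+\alpha(1-\gamma_t\lambda e_{t-1}^\top\phi_t)\phi_t,\\
\theta_{t+1}&=\theta_t+\delta_te_t+\alpha(v_t-\theta_t^\top\phi_t)\phi_t
\end{aligned}\tag{4}$$

(van Seijen & Sutton, 2014; van Hasselt & Sutton, 2015). Its targets depend on its own estimates $v_t$, so its losses are not given in advance. Section 5 deals with this dependence.

### 2.4. Other Approaches to Parallel Learning

Accelerated mini-batch methods attain good risk on independent samples in few rounds (Cotter et al., 2011), but they do not compute the online weights. For one quadratic loss repeated $T$ times, Chebyshev approximation gives the final iterate in $\tilde O(\sqrt T)$ steps (see Sachdeva & Vishnoi, 2014). That argument concerns powers of a single symmetric matrix, and does not apply to changing or non-quadratic losses.

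Picard iteration parallelizes a window over which the $\ell_t$ sum to a small constant. It is used in this way for Langevin dynamics by Anari, Chewi and Vuong (2024). It takes $\tilde O(1+A)$ rounds, where we need $\tilde O(1+\sqrt A)$ for fixed $\mu$.

For least squares, chunks of updates can be combined through their Gram matrix (Jambulapati, Sidford & Tian, 2024; Yang et al., 2024). This is work-efficient when many outputs share the features. For a single output it is not, as Table 1 shows.

*Table 1. Cost of reproducing $T$ LMS steps with $\|\phi_t\|\le1$ and constant $\alpha\le1$. Here $\omega$ is a matrix multiplication exponent, and polylogarithmic factors are omitted.*

| Method | Work | Depth |
|---|---|---|
| Sequential, or windowed Picard | $\mathrm{nnz}$ | $T$ |
| Chunks of length $C\le\min\{T,d\}$ | $Td\,C^{\omega-2}$ | $T/C$ |
| Chunks with a matrix scan | $Td\min\{T,d\}^{\omega-2}$ | $1$ |
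| Theorem 1 | $\mathrm{nnz}$ | $\sqrt T$ |
| Theorem 3 | $Td$ | $\min\{d^{\omega-2},T^{(\omega-2)/(\omega-1)}\}$ |

Several ingredients of our method have precedents.

- The recursion has the shape of a W-cycle in Brandt's (1977) nonlinear multigrid. Parareal and related methods apply coarse corrections along the time axis (Lions, Maday & Turinici, 2001; Falgout et al., 2014).
- Pipelining successive corrections appears in Christlieb, Macdonald and Ong (2010).
- The gradient estimate is a nested control variate (Johnson & Zhang, 2013; Zhou, Xu & Gu, 2018).
- Offsetting its variance by a pull toward the reference point follows Allen-Zhu (2017) and Alacaoglu and Malitsky (2022).

What we add is a random coarsening of time for which the variance is offset exactly at every level. The resulting cycle converges for every sequence of convex losses satisfying (2).

## 3. A Multilevel View

We first describe a procedure that is easy to analyze but expensive to run. It improves a guess of the entire trajectory by solving problems on thinner and thinner subsets of time.

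Fix an integer $J\ge1$. Draw $U_0,\dots,U_{T-1}$ independently and uniformly from $[0,1]$, once for the whole computation. For $0\le j\le J$, define

$$\frac1{q_{j,t}}=1+\frac{2^{J-j}-1}{\ell_t},\qquad Y_{j,t}=\frac{\mathbf 1\{U_t\le q_{j,t}\}}{q_{j,t}},\qquad \sigma_{j,t}=2^{j-J}Y_{j,t}.\tag{5}$$

The sets $\mathcal S_j=\{t:U_t\le q_{j,t}\}$ increase with $j$. The set $\mathcal S_J$ contains every step, and $\sigma_J=1$. When all $\ell_t=1$, each level keeps a random half of the level above, and $\sigma_j$ is the indicator of $\mathcal S_j$.

The level-$j$ problem with offset sequence $b$ is to solve $x=b-P(\sigma_jg(x))$. The problem at level $J$ with $b=\theta_0$ is (1). We define a map $C_j(a,b)$ that improves a guess $a$, called the *anchor*. Level 0 is solved exactly, in order of time:

$$C_0(a,b)=\text{the sequence }x\text{ with }x=b-P(\sigma_0g(x)).\tag{6}$$

For $j\ge1$, the map $C_j(a,b)$ performs the following *pass* twice and returns the resulting $a$:

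$$a\leftarrow C_{j-1}\Big(a,\ \tfrac12\big[a+b-P\big((\sigma_j-2\sigma_{j-1})g(a)\big)\big]\Big).\tag{7}$$

If $a$ already solves the level-$j$ problem, the new offset is $a+P(\sigma_{j-1}g(a))$. In that case $a$ solves the thinner problem too.

The *multilevel view* starts from $a=\theta_0$, repeats $a\leftarrow C_J(a,\theta_0)$ a total of $N$ times, and outputs

$$\hat\theta_t=\theta_0-(Pg(a))_t,\qquad 0\le t\le T.\tag{8}$$

We refer to the calls of $C_0$ as *leaves*. There are $2^JN$ of them, and as written each handles sequences of length $T$. The next section obtains the same output while touching only $\mathcal S_j$ at level $j$.

## 4. Parallel Replay

We now give the efficient algorithm. We then prove that it converges to the online trajectory, bound its cost, and show that its number of rounds is essentially optimal.

### 4.1. The Algorithm

Set $\pi_0=1$, $m_j=1-\pi_{j-1}/2$ and $\pi_j=1-m_j^2$. In a level-$j$ call of Algorithm 1, the arguments $a,b$ are passed by value and stored only on $\mathcal S_j$. The sequences $h,y,u$ are zero outside $\mathcal S_j$.

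**Algorithm 1** parallel replay

```
draw U_0, …, U_{T−1} and form σ_j and S_j by (5)
a ← θ_0
repeat N times
    a ← (1 − π_J) a + π_J θ_0 − P CYCLE(J, a, θ_0)
return θ_0 − P g(a)

procedure CYCLE(j, a, b)
    u ← 0
    if j = 0
        for t in S_0, in increasing order
            u_t ← σ_{0,t} ∇f_t(b_t − (Pu)_t)
    else repeat twice
        h ← (σ_j − 2σ_{j−1}) g(a)
        y ← (1 − m_j) h + CYCLE(j − 1, a, (a + b − Ph)/2)
        a ← m_j a + (1 − m_j) b − Py
        u ← m_j u + y
    return u
```

### 4.2. Convergence to the Online Trajectory

The first lemma identifies Algorithm 1 with the multilevel view.

**Lemma 1** *Let $a,b$ be full-length sequences, and let $u$ be returned by CYCLE at level $j$ on their restrictions to $\mathcal S_j$. Then, at every time step,*

$$C_j(a,b)=(1-\pi_j)a+\pi_jb-Pu.$$

*In particular, Algorithm 1 returns (8).*

**Proof** For $j=0$ this is (6). Suppose it holds for $j-1$, and let $u'$ be the value returned by the recursive call. One pass (7) replaces $a$ by

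$$(1-\pi_{j-1})a+\tfrac12\pi_{j-1}(a+b-Ph)-Pu'=m_ja+(1-m_j)b-Py,$$

where $y=(1-m_j)h+u'$. Both $h$ and $u'$ are supported on $\mathcal S_j$ and depend only on values there. So the algorithm performs this replacement correctly on $\mathcal S_j$. Two passes, with increments $y^{(1)}$ and $y^{(2)}$, give

$$m_j^2a+(1-m_j^2)b-P(m_jy^{(1)}+y^{(2)}).\qquad∎$$

We measure the error of a sequence $x$ by

$$F(x)=\sum_{t<T}B_t(x_t),\qquad B_t(y)=f_t(y)-f_t(\theta_t)-\nabla f_t(\theta_t)^\top(y-\theta_t).$$

Each $B_t$ is convex and $\ell_t$-smooth. By (3) and smoothness,

$$\frac{\|\nabla f_t(y)-\nabla f_t(\theta_t)\|^2}{2\ell_t}\le B_t(y)\le\frac{\ell_t}2\|y-\theta_t\|^2.\tag{9}$$

The next lemma is the central step. The same random sets are used in every leaf, so the anchors depend on them. This does no harm, because the value of an anchor at time $t$ depends only on the draws *before* $t$.

**Lemma 2** *Let $x$ be the output of a leaf of the multilevel view. Let $a_j$ be the anchor of the level-$j$ pass containing that leaf, and let $w_j=2^{J-j}$. Then*

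$$(2^J-1+\mu)\,\mathbb E F(x)\le\sum_{j=1}^Jw_j\,\mathbb EF(a_j).$$

**Proof** Call a sequence *predictable* if its entry at time $t$ is a function of $U_0,\dots,U_{t-1}$. The initial anchor and offset are predictable. Since $P$ sums over strictly earlier times, (6) and (7) preserve predictability. Hence $x$ and all $a_j$ are predictable. They take finitely many values, so the expectations below exist.

*The equation at a leaf.* By (5), $\sigma_j-2\sigma_{j-1}=2^{j-J}(Y_j-Y_{j-1})$. Unrolling the offsets in (7) and substituting into (6) gives

$$2^Jx=\sum_{j=1}^Jw_ja_j+\theta_0-P\hat g,\qquad \hat g=Y_0g(x)+\sum_{j=1}^J(Y_j-Y_{j-1})g(a_j).$$

Put $\Delta=g(x)-g(\theta)$, $\hat\Delta=\hat g-g(\theta)$ and $z=-P\hat\Delta$. Subtracting $\theta=\theta_0-Pg(\theta)$ and using $\sum_jw_j=2^J-1$, we get

$$z=(x-\theta)+\sum_jw_j(x-a_j).\tag{10}$$

*The variance.* Since $Y_J=1$,

$$\hat\Delta_t-\Delta_t=\sum_j(Y_{j,t}-Y_{j-1,t})\,\xi_{j,t},\qquad \xi_j=g(a_j)-g(x).$$

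We have $\mathbb EY_{j,t}=1$ and $\mathbb E[Y_{i,t}Y_{j,t}]=1/q_{\max(i,j),t}$. Thus, for fixed $t$, the differences $Y_{j,t}-Y_{j-1,t}$ have mean zero and are uncorrelated. Their variances are

$$\frac1{q_{j-1,t}}-\frac1{q_{j,t}}=\frac{w_j}{\ell_t}.$$

They are independent of $z_t$, $\Delta_t$ and the $\xi_{j,t}$, by predictability. Therefore

$$\mathbb E\,z_t^\top\hat\Delta_t=\mathbb E\,z_t^\top\Delta_t,\qquad \mathbb E\|\hat\Delta_t\|^2=\mathbb E\|\Delta_t\|^2+\sum_j\frac{w_j}{\ell_t}\mathbb E\|\xi_{j,t}\|^2.$$

*An upper bound.* From $z_0=0$ and $z_{t+1}=z_t-\hat\Delta_t$,

$$0\le\|z_T\|^2=\sum_t\big(\|\hat\Delta_t\|^2-2z_t^\top\hat\Delta_t\big).$$

Taking expectations,

$$\mathbb E\sum_tz_t^\top\Delta_t\le\mathbb E\sum_t\Big[\frac{\|\Delta_t\|^2}2+\sum_jw_j\frac{\|\xi_{j,t}\|^2}{2\ell_t}\Big].\tag{11}$$

*A lower bound.* Note that $\Delta_t=\nabla B_t(x_t)$. Apply (3) to $B_t$ for each term of (10):

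$$z_t^\top\Delta_t\ge B_t(x_t)+\frac{\|\Delta_t\|^2}{2\ell_t}+\sum_jw_j\Big[B_t(x_t)-B_t(a_{j,t})+\frac{\|\xi_{j,t}\|^2}{2\ell_t}\Big].\tag{12}$$

The terms in $\xi$ are identical in (11) and (12), and cancel. What remains is

$$2^J\,\mathbb EF(x)-\sum_jw_j\,\mathbb EF(a_j)\le\mathbb E\sum_t(\ell_t-1)\frac{\|\Delta_t\|^2}{2\ell_t}.$$

By (2) and (9), the right side is at most $(1-\mu)\mathbb EF(x)$. ∎

**Lemma 3** *For all $J,N\ge1$, the output of Algorithm 1 satisfies*

$$\mathbb E\max_{t\le T}\|\hat\theta_t-\theta_t\|^2\le A^2D^2\exp(-\mu N/J).$$

**Proof** Let $x^0$ be the initial anchor, and let $x^1,x^2,\dots$ be the leaf outputs in order. The anchor of a pass is the latest of these available when the pass begins. A level-$j$ pass contains $2^{j-1}$ leaves. So at leaf $k$ we have $a_j=x^{k_j}$ with $k-2^{j-1}\le k_j<k$.

Let $r=\mu/(J2^J)$. We show by induction that $\mathbb EF(x^k)\le\exp(-rk)F(x^0)$. Since $\exp(s)\le1+2s$ on $[0,1]$,

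$$\sum_jw_j\exp(r2^{j-1})\le\sum_jw_j(1+r2^j)=2^J-1+\mu.$$

Together with Lemma 2, this gives the inductive step. The final anchor is $a=x^{2^JN}$, so $\mathbb EF(a)\le\exp(-\mu N/J)F(x^0)$.

By (9), $F(x^0)\le AD^2/2$. By (8), Cauchy–Schwarz and (9),

$$\max_t\|\hat\theta_t-\theta_t\|^2\le A\sum_s\frac{\|g(a)_s-g(\theta)_s\|^2}{\ell_s}\le2AF(a).\qquad∎$$

### 4.3. Cost of the Pipeline

**Theorem 1** *Let the $f_t$ be convex and $\ell_t$-smooth, satisfying (2). Let $\varepsilon\in(0,\frac12]$ and $\iota=\log((2+A)/\varepsilon)$. Run Algorithm 1 with $J=\max\{1,\lceil\frac12\log_2(\mu A)\rceil\}$ and $N=\lceil2J\iota/\mu\rceil$. Then*

$$\mathbb E\max_{t\le T}\|\hat\theta_t-\theta_t\|^2\le\varepsilon^2D^2.$$

*The algorithm can be scheduled so that, in expectation:*

*(a) It makes $O(T\iota^3/\mu)$ queries in $O\big((\sqrt{A/\mu}+1/\mu)\,\iota^2\big)$ rounds.*

*(b) Apart from the queries, it uses $\tilde O(Td/\mu)$ work and $\tilde O(\sqrt{A/\mu}+1/\mu)$ depth.*

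*(c) For linear predictors, it uses $\tilde O(\mathrm{nnz}/\mu)$ work in total, with the same depth. In this case it returns scalars $c_s$ such that $\hat\theta_t=\theta_0-\sum_{s<t}c_s\phi_s$.*

**Proof** The error bound is Lemma 3.

*Queries.* Since $\ell_t\le2$, (5) gives $q_{j,t}\le2^{j-J+1}$. There are $2^{J-j}N$ calls at level $j$. Each performs $O(1)$ queries and vector operations per element of $\mathcal S_j$. So each time step is handled $O(JN)=O(\iota^3/\mu)$ times in expectation.

*Rounds.* Unroll the recursion into a list of $K=O(2^JN)$ *phases*. Each phase acts on one set $\mathcal S_j$, and is a pointwise linear combination, a pointwise gradient evaluation, a prefix sum, or a leaf. Cut the time axis immediately after every element of $\mathcal S_0$. This produces at most $|\mathcal S_0|+1$ blocks. Let task $(k,i)$ be phase $k$ restricted to block $i$.

Task $(k,i)$ needs only the results of earlier phases on block $i$, and the running sum of phase $k$ over earlier blocks. This is true of leaves as well, because a block contains at most one element of $\mathcal S_0$. Given these inputs, a task needs at most one round of queries and logarithmic depth.

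Execute all tasks with the same value of $k+i$ simultaneously. This respects the dependencies and takes at most $K+|\mathcal S_0|$ rounds. Our choice of $J$ gives $\sqrt{\mu A}\le2^J\le2+2\sqrt{\mu A}$. Hence

$$K=O\big((\sqrt{A/\mu}+1/\mu)\,\iota^2\big),\qquad \mathbb E|\mathcal S_0|\le\frac{A}{2^J-1}\le2\sqrt{A/\mu}.$$

This proves (a) and the depth bound.

*Work.* Every block except possibly the last meets $\mathcal S_0$, and hence meets every $\mathcal S_j$. The cost of passing a running sum through a block can therefore be charged to a time step in it. The last block adds $O(K)=O(TN)$ vector operations. This proves (b).

*Sparse features.* For linear predictors, $h_t,y_t,u_t$ are multiples of $\phi_t$, and we store only their coefficients. Of $a_t$ and $b_t$ we store only the inner products with $\phi_t$. Pointwise phases then cost $O(1)$ per time step.

Prefix phases and leaves need quantities of the form $\phi_t^\top\sum_{s<t}c_s\phi_s$ with $s,t\in\mathcal S_j$. These require one prefix sum per coordinate, over the times at which that coordinate is non-zero. Once per level, sort the non-zero entries and link each to the previous entry in the same coordinate. A task scans the entries of its block, coordinate by coordinate. It reads each incoming running sum from the linked entry, where an earlier task of the same phase stored it. Its work is proportional to its number of time steps and non-zero entries. This proves (c). ∎

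In case (c), one further prefix sum gives $\hat\theta_T$ and all the numbers $\phi_t^\top\hat\theta_t$ and $\phi_{t+1}^\top\hat\theta_t$.

### 4.4. Optimality of the Number of Rounds

The lower bound uses the method of hidden random directions (Nemirovski, 1994; Diakonikolas & Guzmán, 2020). We apply it to a slowly turning spiral, which captures the dependence on the step-size all the way to the stability limit.

**Theorem 2** *Let $\ell\in(0,2)$, $T\ge2$ and $Q\ge1$. Put $\kappa=(2-\ell)/\ell$, $n=\lceil\sqrt{10\kappa T}\rceil$ and $M=\lfloor T/n\rfloor$, and suppose $M\ge1$. There is a distribution over $\theta_0$ and convex $\ell$-smooth losses, in dimension $O(T^3\log(6Q))$ and with all $\|\theta_t\|\le1$, that has the following property. Any randomized algorithm making at most $Q$ queries in fewer than $M$ rounds achieves $\|\hat\theta_T-\theta_T\|<1/4$ with probability at most $2/3$.*

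**Proof** Let $m=\lceil2048T^2\log(6Q)\rceil$. Let $u_0,\dots,u_M$ be supported on disjoint blocks of $m$ coordinates, with independent uniform entries $\pm1/\sqrt m$. These vectors are orthonormal.

Put $\rho=1-1/T$ and $\beta=\pi/(2n)$. Note that $\rho^T\ge1/4$ and $\beta\ge1/T$. For $t=(i-1)n+s$ with $1\le i\le M$ and $0\le s\le n$, define

$$\theta_t=\rho^t\big(\cos(s\beta)u_{i-1}+\sin(s\beta)u_i\big).$$

The steps with $0\le s<n$ form *stage* $i$. For $t<nM$ let

$$\Delta_t=\theta_t-\theta_{t+1},\qquad \nu_t=\Delta_t/\|\Delta_t\|,\qquad h_t=\nu_t^\top\theta_t-\|\Delta_t\|/\ell.$$

We have

$$\|\Delta_t\|^2\le\rho^{2t}\big((1-\rho)^2+\beta^2\big)\le\frac{5\rho^{2t}}{n^2}\le\frac{\rho^{2t}}{2\kappa T}.$$

It follows that

$$2\|\Delta_t\|h_t=\rho^{2t}(1-\rho^2)-\kappa\|\Delta_t\|^2\ge\frac{\rho^{2t}}{2T}.$$

Since $\|\Delta_t\|\le2\rho^t$, this gives $h_t\ge1/(32T)$.

Let $\mathcal B$ be the unit ball and $\mathcal H_t=\{x:\nu_t^\top x\le h_t\}$. Define $f_t(x)=\frac\ell2\operatorname{dist}(x,\mathcal B\cap\mathcal H_t)^2$ for $t<nM$, and $f_t=0$ afterward. These functions are convex and $\ell$-smooth.

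The projection of $\theta_t$ onto $\mathcal H_t$ is $\theta_t-\Delta_t/\ell$. It lies in $\mathcal B$, because $0\in\mathcal H_t$. Thus $\nabla f_t(\theta_t)=\Delta_t$, the spiral is the online trajectory, and $\theta_T=\rho^{nM}u_M$.

Let $\Pi$ be the projection onto $\mathcal B$, and let $\bar f=\frac\ell2\operatorname{dist}(\cdot,\mathcal B)^2$. Whenever $\nu_t^\top\Pi x\le h_t$, the functions $f_t$ and $\bar f$ have the same value and gradient at $x$.

Consider a modified run, with the same query limit, in which round-$r$ queries to stages $i>r$ are answered using $\bar f$. By induction, the queries of round $r$ depend only on $u_0,\dots,u_{r-1}$ and the algorithm's own randomness. For a query $(t,x)$ to a stage $i>r$, the vector $\nu_t$ is a fixed unit combination of $u_{i-1}$ and $u_i$. Both are independent of the query. Hoeffding's inequality gives

$$\Pr\big(\nu_t^\top\Pi x>h_t\big)\le\exp\Big(-\frac{m}{2(32T)^2}\Big)\le\frac1{6Q}.$$

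So the modified and true runs coincide with probability at least $5/6$.

After fewer than $M$ rounds, the output of the modified run is independent of $u_M$. The points $\pm\rho^{nM}u_M$ are equally likely and at least $1/2$ apart. The modified run therefore succeeds with probability at most $1/2$, and the true run with probability at most $2/3$. ∎

Combine Theorem 2 with the better of Theorem 1 and sequential execution. For polynomially many queries in high dimension, the number of rounds needed at small constant accuracy is then

$$\min\Big\{T,\ \sqrt{T\ell/(2-\ell)}\Big\},$$

up to logarithmic factors and an additive constant.

### 4.5. Dense Least Squares

Theorem 2 concerns general losses accessed through queries. For least squares with explicit features, the depth can be reduced further, because every leaf solves a linear system with the same matrix. Let $\omega\in(2,3]$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ work and polylogarithmic depth. One may take $\omega=2.372$ (Vassilevska Williams et al., 2024).

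**Theorem 3** *Let $f_t(\theta)=\frac{\alpha_t}2(G_t-\phi_t^\top\theta)^2$, with given targets $G_t$, $\alpha_t\ge0$ and $\alpha_t\|\phi_t\|^2\le1$. The accuracy of Theorem 1 can be attained in expected work $\tilde O(Td)$ and depth $\tilde O(\Lambda)$, where*

$$\Lambda=\min\{d^{\,\omega-2},\ T^{(\omega-2)/(\omega-1)}\}.$$

*For $\omega=2.372$ this gives $\Lambda\le T^{0.28}$.*

**Proof** Take $\ell_t=\mu=1$, $J=\max\{1,\lceil\log_2\Lambda\rceil\}$ and $N=\lceil2J\iota\rceil$. Lemma 3 gives the accuracy. The number $n=|\mathcal S_0|$ is binomial with mean at most $T/\Lambda$. A leaf computes $u_t=c_t\phi_t$ from the unit triangular system

$$c_t+\alpha_t\sum_{s\in\mathcal S_0,\,s<t}(\phi_t^\top\phi_s)c_s=\alpha_t(\phi_t^\top b_t-G_t),\qquad t\in\mathcal S_0.$$

If $n\le d$, form and invert this matrix once, in $O(n^{\omega-1}d)$ work. If $n>d$, do the same for chunks of $d$ consecutive elements of $\mathcal S_0$. Each chunk maps its incoming running sum to its outgoing one affinely, with a $d\times d$ linear part that does not depend on $b$. Compute these matrices and their products along a balanced binary tree, in $O(nd^{\omega-1})$ work.

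In both cases the preparation has polylogarithmic depth and work $O(nd\min\{n,d\}^{\omega-2})$. Its expectation is $O(Td)$, by the choice of $\Lambda$ and the bound $\mathbb En^{\omega-1}\le(1+\mathbb En)^{\omega-1}$.

A leaf now takes $O(nd)$ work and polylogarithmic depth, using matrix-vector products and, if $n>d$, one sweep up and down the tree. Run the $\tilde O(\Lambda)$ phases one after another. The work is counted as in Theorem 1. ∎

## 5. Bootstrapping

In this section $\theta_t$ denotes the weights (4) of true online TD(λ). We guess the value estimates, replay gradient descent toward the λ-returns they define, and read off better estimates.

For a guess $v=(v_1,\dots,v_T)$, set $G_T=0$ and $x_0=\theta_0$, and define

$$G_t=R_{t+1}+\gamma_{t+1}\big((1-\lambda)v_{t+1}+\lambda G_{t+1}\big),\qquad x_{t+1}=x_t+\alpha(G_t-\phi_t^\top x_t)\phi_t.\tag{13}$$

The following identity is the equivalence of van Seijen and Sutton (2014), in the form we need.

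**Lemma 4** *If $v$ is the sequence generated by (4), then $x_t=\theta_t+\gamma_t\lambda(G_t-v_t)e_{t-1}$ for all $t\le T$.*

**Proof** Call the right side $x_t'$, so that $x_0'=\theta_0$. By (13), $G_t-v_t=\delta_t+\gamma_{t+1}\lambda(G_{t+1}-v_{t+1})$. Using (4),

$$\begin{aligned}x'_{t+1}&=\theta_t+\alpha(v_t-\theta_t^\top\phi_t)\phi_t+(G_t-v_t)e_t\\&=x'_t+\alpha\big[G_t-\theta_t^\top\phi_t-\gamma_t\lambda(G_t-v_t)e_{t-1}^\top\phi_t\big]\phi_t.\end{aligned}$$

The bracket equals $G_t-\phi_t^\top x_t'$. ∎

For $\lambda=1$ the targets do not depend on $v$, and $x_t=\theta_t$ at episode boundaries. Theorem 1 then gives the end-of-episode weights directly, whenever $\alpha\|\phi_t\|^2\le2-\mu$ and even without discounting.

For general $\lambda$, put $k_t=\gamma_t\lambda\,\phi_{t+1}^\top e_{t-1}$. These numbers do not depend on $v$, and $k_0=0$. Define an affine map $\Gamma(v)=v'$ by (13) and

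$$v'_{t+1}=\phi_{t+1}^\top x_t-k_t(G_t-v'_t),\qquad0\le t<T.\tag{14}$$

By Lemma 4, the true sequence of estimates $v^*$ is a fixed point of $\Gamma$. From now on assume

$$\|\phi_t\|\le1,\qquad\gamma<1,\qquad\lambda\in[0,1],\qquad0<\alpha\le\tfrac12\sqrt{(1-\gamma)(1-\gamma\lambda)},\tag{15}$$

and let $\chi=(1-\gamma)/(1-\gamma\lambda)$. The next proof uses the energy inequality for LMS (Hassibi, Sayed & Kailath, 1996), in the spirit of the worst-case TD analysis of Schapire and Warmuth (1996).

**Lemma 5** *Under (15), $\Gamma$ is a contraction with factor $1-\chi/2$.*

**Proof** Put $\bar e=\alpha/(1-\gamma\lambda)\le\sqrt\chi/2$ and $\bar k=\gamma\lambda\bar e$, so that $\alpha+\bar k=\bar e\le1/2$. Since $e_t=\gamma_t\lambda(I-\alpha\phi_t\phi_t^\top)e_{t-1}+\alpha\phi_t$, induction gives $\|e_t\|\le\bar e$. Hence $|k_t|\le\bar k$.

It suffices to bound the linear part of $\Gamma$, so set the rewards and $\theta_0$ to zero. Then

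$$|G_t|\le\gamma(1-\lambda)\sum_{i=0}^{T-t-1}(\gamma\lambda)^i|v_{t+1+i}|.$$

The weights sum to at most $1-\chi$, so $\|G\|\le(1-\chi)\|v\|$.

Let $p_t=\phi_t^\top x_t$ and $r_t=G_t-p_t$. Expanding the update in (13) gives

$$\|x_{t+1}\|^2\le\|x_t\|^2+\alpha\big(G_t^2-p_t^2-(1-\alpha)r_t^2\big).$$

Sum over $t<T$ and use $p_T^2\le\|x_T\|^2/\alpha$. With $p=(p_1,\dots,p_T)$ and $r=(r_0,\dots,r_{T-1})$, we obtain

$$\|p\|^2+(1-\alpha)\|r\|^2\le\|G\|^2.\tag{16}$$

Equation (14) can be rewritten as

$$v'_{t+1}-p_{t+1}=k_t(v'_t-p_t)-(\alpha\phi_{t+1}^\top\phi_t+k_t)r_t.$$

Therefore $\|v'-p\|\le\bar e\|r\|/(1-\bar k)$. Also $(1-\bar k)^2(1-\alpha)\ge(1-\bar e)^2\ge1/4$. Cauchy–Schwarz and (16) now give

$$\|v'\|\le\sqrt{1+4\bar e^2}\,\|G\|\le\sqrt{1+\chi}\,(1-\chi)\|v\|\le(1-\chi/2)\|v\|.\qquad∎$$

**Theorem 4** *Assume (15), and let $Z=\|\theta_0\|+\max_t|R_t|$. On every recorded stream, the estimates $(v_1,\dots,v_T)$ and the weights $\theta_T$ of true online TD(λ) can be computed with root-mean-square error at most $\varepsilon Z$. The expected work is $\tilde O(\mathrm{nnz}/\chi)$ and the expected depth is $\tilde O\big((1+\sqrt{\alpha T})/\chi\big)$.*

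**Proof** Let $\eta>0$ be an internal tolerance. Throughout, $C$ denotes quantities bounded by fixed polynomials in $T$.

*Traces.* Write $e_t=\gamma_t\lambda e_{t-1}+\alpha c_t\phi_t$. The sequence $c$ is the fixed point of the map $c\mapsto(1-\gamma_t\lambda\phi_t^\top e_{t-1}(c))_t$. This map contracts the maximum norm by $\bar k\le1/2$.

Evaluating the map requires one scalar recurrence per coordinate, over that coordinate's non-zero entries. The multipliers are products of $\gamma_t\lambda$ over intervals, which a binary tree supplies. So $O(\log(1/\eta))$ iterations, of work $\tilde O(\mathrm{nnz})$ and polylogarithmic depth, give $e_{T-1}$ and all $k_t$ within $\eta$. Clip the approximations $\hat k_t$ to $[-\frac12,\frac12]$.

*One application of $\Gamma$.* Compute $G$ by a scalar recurrence. Approximate $x$ by Theorem 1(c), with $\ell_t=\alpha$, $\mu=1$, accuracy $\eta$ and fresh randomness. Then solve the scalar recurrence (14) using $\hat x$ and $\hat k$. This takes expected work $\tilde O(\mathrm{nnz})$ and depth $\tilde O(1+\sqrt{\alpha T})$.

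The matrices $I-\alpha\phi_t\phi_t^\top$ are non-expansive and $|k_t|\le\frac12$. So $G_t$, $x_t$ and $v_t'$ all have size at most $C(Z+\|v\|)$. The computed sequence $\hat v'$ satisfies

$$\hat v'_{t+1}-v'_{t+1}=\hat k_t(\hat v'_t-v'_t)+\phi_{t+1}^\top(\hat x_t-x_t)-(\hat k_t-k_t)(G_t-v'_t).$$

Given $v$, its root-mean-square error is therefore at most $C\eta(Z+\|v\|)$.

*Iteration.* By Lemma 5, $\|v^*\|\le2\|\Gamma(0)\|/\chi\le CZ/\chi$. Start from $v=0$, and let $E_i$ be the root-mean-square distance to $v^*$ after $i$ applications. Then

$$E_{i+1}\le(1-\chi/2)E_i+C\eta(Z/\chi+E_i).$$

When $C\eta\le\chi/4$, this yields $E_i\le(1-\chi/4)^iCZ/\chi+C\eta Z/\chi^2$.

Finally, Lemma 4 gives $\theta_T=x_T+\gamma_T\lambda v_T^*e_{T-1}$. Since $x_T$ is $C$-Lipschitz in $v$, one more replay computes $\theta_T$ with root-mean-square error at most $C(E_i+\eta Z/\chi)$. Choose $\eta=\varepsilon\chi^2/C$ with a large enough polynomial $C$, and $i=O(\chi^{-1}\log(2T/(\chi\varepsilon)))$. ∎

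The factor $1/\chi$ never exceeds $1/(1-\gamma)$, and it is at most 2 when $\lambda\ge\gamma$. Using Theorem 3 in place of Theorem 1(c) gives work $\tilde O(Td/\chi)$ and depth $\tilde O(\Lambda/\chi)$.

## 6. Conclusion

For smooth convex losses and step-sizes bounded away from the stability limit, the full trajectory of $T$ online gradient steps can be recovered in $\tilde O(\sqrt T)$ rounds with nearly linear work. In the query model this number of rounds is essentially optimal. The exact forward view of true online TD(λ) extends the upper bound to a method that bootstraps. In these settings, a polynomial parallel speed-up requires neither freezing the weights nor doing polynomially more work.

The results have limits. The data must be fixed in advance and stored, which covers policy evaluation from recorded experience but not control with actions chosen from the current weights. We do not claim that the step-size range (15) is the largest possible. The lower bound does not apply to linear learners with explicit features, whose optimal depth at nearly linear work remains open. We have not analyzed rounding errors or run experiments.
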